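# Smooth Neural Network Priors Decorrelate Slowly: From Provable Error Floors to the Limits of Prior Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to select the prior of a Bayesian neural network is to give its parameters independent zero-mean Gaussian distributions, and to tune their variances until the network is close to a chosen Gaussian process (GP). Existing methods leave a residual error, and it is not known whether larger networks or better optimization can remove it. We show that, for networks with normalized layers, they cannot. For all widths, depths and variances, and for activations including tanh, ReLU, GELU and SiLU, we prove an inequality that forces the correlations of a smooth prior to decay no faster than a power law. Consequently, the 2-Wasserstein distance to an RBF GP, or to a Matérn GP with $\nu>1$, has a positive lower bound that does not depend on the size of the network. This holds for every length scale and on every open domain. Smoothness is essential: every Matérn GP with $\nu\le 1/2$ can be encoded by tanh networks, although the infinite-width kernels of normalized tanh networks cannot approximate it at any depth. For networks without normalization, we obtain an explicit error floor for tanh at every fixed depth, and show that ReLU networks of any size encode no stationary GP whose correlations decay.

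## 1. Introduction

Gaussian processes let one state prior beliefs directly in function space, through a length scale and a degree of smoothness (Rasmussen and Williams, 2006). Neural network priors are instead stated on the weights. A line of work therefore fits the weight prior to a target GP (Flam-Shepherd et al., 2017; Tran et al., 2022; Adams et al., 2026).

In particular, Adams et al. (2026) approximate a finite stochastic neural network (SNN) by a Gaussian mixture with a certified error, and use this to optimize a weight prior $\mathcal N(0,\mathrm{diag}(\psi))$ against an RBF GP. The empirical relative errors they report lie between $0.25$ and $0.47$, and change little when the width is doubled. An upper bound cannot tell whether such an error is due to the method or to the model. Hence we ask: *which GP priors can be reached by tuning the variances of zero-mean Gaussian weights, if the network may be as large as we like?*

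For networks with normalized layers, we find that a prior can be smooth or can decorrelate quickly, but not both. A layer weakens distant correlations only through its nonlinear part, and that same part makes the process rougher. A smooth output therefore limits how much nonlinearity the network can have used. The difficulty is to make this argument uniform over finite networks, whose kernels are random, whose layers may be as narrow as one neuron, and whose variances may differ from weight to weight.

Our contributions are the following.

- We prove an inequality between smoothness and distant correlation whose constants depend only on the activation (Theorem 1). It rules out RBF priors and Matérn priors with $\nu>1$ for normalized networks of every size (Corollary 1).
- We encode every Matérn GP with $\nu\le1/2$ by tanh networks, with or without normalization (Theorem 2). Thus, among the usual choices $\nu\in\{1/2,3/2,5/2,\infty\}$, normalized tanh networks reach exactly the first. Their infinite-width kernels reach none (Proposition 1).
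- For networks without normalization, we prove an error floor for tanh that is uniform in the widths (Theorem 3), and an obstruction for ReLU that is uniform in both width and depth (Proposition 2). Theorem 3 covers the architecture tuned by Adams et al. (2026).

We do not settle the range $1/2<\nu\le1$, or smooth targets for unnormalized tanh networks of unbounded depth.

### 1.1 Related Works

Known ways to obtain a prescribed GP change either the weight distribution or the activation. Matsubara et al. (2021) use correlated weights. Meronen et al. (2020, 2021) design activations, including periodic ones, that yield stationary kernels. The expressiveness of mean-field distributions is studied by Foong et al. (2020) and Farquhar et al. (2020), and Rochussen and Fortuin (2026) suggest that universality extends to Gaussian priors. Those positive results use nonzero weight means. To our knowledge, no error floor for these targets was known that holds uniformly over finite widths, depths and per-weight variances.

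Our tools come from the study of compositional kernels. Daniely et al. (2016) express infinite-width kernels through Hermite coefficients, Poole et al. (2016) analyze the growth of small distances with depth, and Liang and Tran-Bach (2022) interpret kernel composition as a branching process. In their language, our lower bound keeps only the lineages that never branch. What is new is to compare this loss with the gain in roughness for arbitrary finite layers.

Our construction uses two known ideas. Random partitions produce exponential kernels (Rahimi and Recht, 2007), and deep random sign networks behave like random Boolean functions (Mozeika et al., 2020).

## 2. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. For a multi-index $\alpha$, we set $|\alpha|=\sum_j\alpha_j$ and $\rho^\alpha=\prod_j\rho_j^{\alpha_j}$. The standard basis vectors are $e_j$. A *correlation kernel* is a positive semidefinite kernel with unit diagonal.

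## 3. Preliminaries

### 3.1 Stationary Gaussian Processes and Wasserstein Distance

All GPs below are centered and indexed by $\mathbb R^d$. For a stationary GP and a unit vector $e$, let $\varphi_e(r)$ be the correlation between its values at $x$ and $x+re$.

We call the GP *short-range* if every $\varphi_e$ is continuous, real-analytic on $(0,\infty)$, and decays faster than every power of $r$. We call it *smooth* if every $\varphi_e$ is twice continuously differentiable on $\mathbb R$. RBF and Matérn GPs, with arbitrary length scales per coordinate, are short-range. The RBF GP is smooth, and a Matérn GP is smooth exactly when $\nu>1$.

The 2-Wasserstein distance is $\mathbb W_2(p,q)=\inf(\mathbb E\|X-Y\|^2)^{1/2}$, where the infimum is over couplings of $p$ and $q$. Convergence in $\mathbb W_2$ is equivalent to weak convergence together with convergence of second moments (Villani, 2009, Theorem 6.9).

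### 3.2 Hermite Expansions

Let $\xi\sim\mathcal N(0,I_n)$, and let $U(\xi)$ take values in a Euclidean unit sphere. Expand $U=\sum_\alpha\hat U(\alpha)H_\alpha$ in the orthonormal Hermite basis. The weights $p_\alpha=\|\hat U(\alpha)\|^2$ sum to one. If the pairs $(\xi_j,\xi_j')$ are independent and jointly Gaussian, with standard marginals and correlations $\rho_j$, then

$$\mathbb E\langle U(\xi),U(\xi')\rangle=\sum_\alpha p_\alpha\rho^\alpha. \tag{1}$$

We use three further facts.

- **(F1)** If $V$ does not depend on $\xi_j$, then $\sum_{\alpha:\alpha_j\ge1}p_\alpha\le\mathbb E\|U-V\|^2$, by Parseval's identity.
- **(F2)** A polynomial $P(\xi)$ of degree at most two satisfies $\|P\|_4\le3\|P\|_2$ (O'Donnell, 2014). By Hölder's inequality, $\|P\|_2\le9\|P\|_1$.
- **(F3)** For independent $Z_j\ge0$ with sum $Z$ and $t>0$, we have $\mathbb P(Z\le\mathbb EZ-t)\le\exp\big(-t^2/(2\sum_j\mathbb EZ_j^2)\big)$ (Maurer, 2003).

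## 4. Problem Formulation

### 4.1 Centered Stochastic Neural Networks

A network has $K$ hidden layers of arbitrary finite widths and scalar output $f=z_{K+1}$. Its parameters are independent, with

$$W_{k,ij}\sim\mathcal N(0,\psi_{k,ij}),\qquad b_{k,i}\sim\mathcal N(0,\beta_{k,i}),$$

for arbitrary nonnegative variances. A **plain SNN** is

$$z_1=W_0x+b_0,\qquad z_{k+1}=W_k\sigma(z_k)+b_k .$$

A **normalized SNN** has $h_0=(1,x)$, $h_k=\sigma(z_k)$, arbitrary gains $\gamma_{k,i}>0$, and

$$z_{k+1,i}=\gamma_{k,i}\,\frac{\sum_jW_{k,ij}h_{k,j}}{\big(\sum_j\psi_{k,ij}h_{k,j}^2\big)^{1/2}}+b_{k,i},\qquad k=0,\dots,K. \tag{2}$$

Where the denominator vanishes, the fraction is replaced by an independent standard Gaussian that does not depend on $x$. If $\psi_{k,ij}$ does not depend on $j$, as for priors with one variance per layer, Eqn (2) is RMS normalization of the input of each layer (Zhang and Sennrich, 2019).

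**Definition 1 (Admissible Activation).** A measurable $\sigma$ is admissible with constant $\kappa$ if $z\sigma(z)\ge0$ for all $z$ and, for $\xi\sim\mathcal N(0,1)$ and all $g>0$,

$$0<\mathbb E\sigma(g\xi)^4\le\kappa\big(\mathbb E\sigma(g\xi)^2\big)^2<\infty .$$

The moment condition holds whenever $\max(|\sigma(t)|,|\sigma(-t)|)$ is within constant factors of $t$, or of $\min(t,1)$, for $t>0$. Hence tanh, erf, ReLU, leaky ReLU, ELU, GELU and SiLU are admissible. The sine is not.

### 4.2 Problem Statement

For a finite set $\mathcal X$, let $p_{nn(\mathcal X)}$ and $q_{gp(\mathcal X)}$ be the joint laws of an SNN and of a target GP on $\mathcal X$.

**Problem 1.** Given a class of SNNs, a GP, and a nonempty open set $\mathcal O\subseteq\mathbb R^d$, decide whether the GP is *encodable on $\mathcal O$*, that is, whether

$$\inf\ \mathbb W_2\big(p_{nn(\mathcal X)},q_{gp(\mathcal X)}\big)=0\quad\text{for every finite }\mathcal X\subset\mathcal O,$$

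where the infimum is over all networks in the class.

The network may depend on $\mathcal X$. A negative answer therefore gives one finite set on which no optimizer, at any size, gets below a fixed positive error.

#### 4.2.1 Approach Outline

Section 5 splits a normalized layer into constant, linear and nonlinear parts, and bounds the roughness created by the nonlinear part. Section 6 composes this bound over the layers, by an induction whose constants do not deteriorate with depth. Section 7 shows how rough processes escape the bound. Section 8 treats plain networks.

## 5. Propagating Correlations through a Normalized Layer

Let $u_{k,i}(x)$ be the vector $(\sqrt{\psi_{k,ij}}\,h_{k,j}(x))_j$ divided by its norm. Where that norm is zero, let it be a fixed unit vector in one additional coordinate. Put $g_{k,i}^2=\gamma_{k,i}^2+\beta_{k,i}$ and $\lambda_{k,i}=\beta_{k,i}/g_{k,i}^2$.

Conditionally on the earlier layers, the processes $\xi_{k+1,i}=z_{k+1,i}/g_{k,i}$ are independent GPs with correlation kernels

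$$\rho_{k,i}(x,y)=\lambda_{k,i}+(1-\lambda_{k,i})\langle u_{k,i}(x),u_{k,i}(y)\rangle. \tag{3}$$

So the output has constant variance and correlation kernel $\mathbb E\rho_{K,1}$. We call the deterministic kernels $\langle u_{0,i}(x),u_{0,i}(y)\rangle$ *input kernels*.

For $k\ge1$, each $u_{k,i}(x)$ equals $U(\xi_k(x))$ for a map of the form

$$U(\xi)=\frac{\big(\sqrt{\psi_j}\,\sigma(g_j\xi_j)\big)_{j\le n}}{\big(\sum_j\psi_j\sigma(g_j\xi_j)^2\big)^{1/2}}, \tag{4}$$

with $U=e_{n+1}$ where the denominator vanishes. Write $p_0$, $p_j=p_{e_j}$ and $\chi=\sum_{|\alpha|\ge2}p_\alpha$ for its constant, linear and nonlinear Hermite weights.

**Lemma 1 (Nonlinearity Creates Roughness).** Let $\sigma$ be admissible. There is $A=A(\kappa)$ such that every map (4) admits numbers $t_j$ with

$$0\le t_j\le Ap_j,\qquad\sum_jt_j\ge\tfrac32\chi,$$

for which, for all $\rho\in[-1,1]^n$ and with $\delta_j=1-\rho_j$,

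$$1-\sum_\alpha p_\alpha\rho^\alpha\ \ge\ \sum_jp_j\delta_j+\sum_jt_j(\delta_j-\delta_j^2). \tag{5}$$

The bound $t_j\le Ap_j$ is the main point. It attributes the added roughness to neurons that also contribute linearly, with a constant that is independent of $n$, $\psi$ and the gains.

**Lemma 2 (Mixture Representation).** The expectation of any finite product of kernels $\rho_{k,i}$ from one layer is a countable convex combination of finite products of input kernels, with the empty product equal to one.

**Lemma 3 (Continuation along a Ray).** Let $c_m$ be convex combinations as in Lemma 2, let $e$ be a unit vector, and let $\varphi$ be real-analytic on $(0,\infty)$. Suppose that $c_m(se,te)\to\varphi(t-s)$ for all rational $s<t$ in a nonempty open subinterval of $(0,\infty)$. Then this holds for all $0<s<t$.

## 6. Error Floors for Normalized Networks of Any Size

Fix $x,y$ and $N\ge2$, and let $x_t=x+\frac tN(y-x)$. For a correlation kernel $c$, define

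$$L(c)=c(x,y),\qquad D(c)=N\sum_{t=0}^{N-1}\big(1-c(x_t,x_{t+1})\big),$$

$$S(c)=N\sum_{t=1}^{N-1}\big(6-4c(x_{t-1},x_t)-4c(x_t,x_{t+1})+2c(x_{t-1},x_{t+1})\big).$$

For a process with covariance $c$, the quantity $D$ measures squared first differences and $S$ measures squared second differences. For a smooth GP, $D$ stays bounded and $S$ vanishes as $N\to\infty$.

**Theorem 1.** For every $\kappa$ there are $a,b>0$ with the following property. Let $c$ be the correlation kernel of a normalized SNN whose activation is admissible with constant $\kappa$, with any depth, widths, variances and gains. Let $y^{(i)}=s_ix^{(i)}$ with $s_i\in[1,2]$ for every coordinate $i$. Then, for all $N\ge2$,

$$c(x,y)\ \ge\ \frac{1}{4\,(1+3D(c))^{a}}-b\,S(c). \tag{6}$$

The proof, in Appendix A.2, propagates a family of inequalities that are affine in the kernel. Affine inequalities survive averaging over the random kernels of finite layers, so no concentration or width assumption is needed.

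**Corollary 1 (of Theorem 1).** Let $\sigma$ be admissible, let the target be a smooth short-range GP, and let $\mathcal O$ be any nonempty open set. There are a finite set $\mathcal X\subset\mathcal O$ and $\epsilon_0>0$ such that every normalized SNN satisfies

$$\mathbb W_2\big(p_{nn(\mathcal X)},q_{gp(\mathcal X)}\big)\ge\epsilon_0 .$$

In particular, this holds for RBF GPs and for Matérn GPs with $\nu>1$, at every length scale.

**Remark 1.** Our constants $a$ and $b$ are very large, and the restriction to a small domain uses compactness. Corollary 1 therefore shows that a floor exists, but gives no useful value for it. Theorem 3 gives an explicit value for plain networks.

## 7. Encoding Rough Gaussian Processes

The term $S(c)$ in Eqn (6) cannot be dropped.

**Theorem 2.** Let $\mu$ be a nonzero finite measure on $[0,\infty)$. The GP with covariance $\int e^{-s\|x-y\|}\,d\mu(s)$ is encodable on $\mathbb R^d$, both by plain and by normalized tanh SNNs. This includes every isotropic Matérn GP with $0<\nu\le1/2$.

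In the construction, a saturated first layer places a Poisson number of hyperplanes between any two inputs. Further saturated layers erase all correlation as soon as one hyperplane separates them. The kernel of such a subnetwork remains random, however wide it is, and the GP arises by averaging many independent subnetworks.

This randomness is needed. Let $T_g(\rho)=\mathbb E[\tanh(g\xi)\tanh(g\xi')]/\mathbb E\tanh^2(g\xi)$, where $\xi,\xi'$ are standard Gaussians with correlation $\rho$. Let $\mathcal W$ be the smallest set of kernels that contains $1$ and all input kernels, and is closed under convex combinations and under every $T_g$. It contains the usual infinite-width limits of normalized tanh SNNs, in which each hidden neuron is replaced by infinitely many independent copies.

**Proposition 1.** No short-range GP is encodable, on any open set, by GPs whose covariances are multiples of kernels in $\mathcal W$.

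## 8. Error Floors for Plain Networks

Without normalization, the variance of a neuron depends on all the earlier layers, and Lemma 1 no longer applies. At fixed depth, a direct argument gives an explicit bound.

**Theorem 3.** Let $f$ be a plain tanh SNN with $K$ hidden layers, of any widths and variances. Let $0<\theta\le1$, let $\mathcal X\subset\{sy:\theta\le s\le1\}$ be finite, and let $\bar f$ be the average of $f$ over $\mathcal X$. With $\eta=\theta\,6^{-K/2}$,

$$\mathbb E\bar f^{\,2}\ge\eta^2\max_{x\in\mathcal X}\mathbb Ef(x)^2. \tag{7}$$

Consequently, for a unit-variance GP whose average over $\mathcal X$ has variance $\tau$,

$$\frac{\mathbb W_2\big(p_{nn(\mathcal X)},q_{gp(\mathcal X)}\big)}{\sqrt{|\mathcal X|}}\ \ge\ \frac{\eta-\sqrt\tau}{1+\eta}. \tag{8}$$

If the correlations of a stationary target vanish at infinity, taking $y$ far from the origin allows $\tau\to0$ and $\theta\to1$. With two hidden layers, the right side of Eqn (8) then approaches $1/7$. Relative error $\epsilon$ on all finite sets requires $K\ge2\log_6(1/\epsilon-1)$, so the depth of the plain networks in Theorem 2 must grow.

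**Proposition 2.** Every plain ReLU SNN satisfies, for all unit vectors $e$ and $0\le s\le t$,

$$\mathbb E\big(f(te)-f(se)\big)^2\le\mathbb Ef(te)^2-\mathbb Ef(se)^2 .$$

Hence no stationary GP whose correlations vanish at infinity is encodable by plain ReLU SNNs on any open set.

## 9. Conclusion

Tuning the variances of zero-mean weights cannot reproduce the most widely used GP priors in a normalized network of any size, or in a plain tanh network of fixed depth. Rough Matérn priors can be reproduced, through finite-width randomness that infinite-width kernels discard. Within the classes for which we prove a floor, matching a smooth short-range prior requires a change of model, such as weight means, weight correlations or periodic activations. Natural next steps are to locate the threshold for $\nu$ in $[1/2,1]$, and to decide whether Theorem 1 holds for plain tanh networks of unbounded depth.

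## Appendix A. Proofs

### A.1 Proofs of the Results in Section 5

#### Proof of Lemma 1

Discard the coordinates with $\psi_j=0$, on which $U$ does not depend, and set $t_j=0$ for them. If no coordinate remains, $U$ is constant and the claim is trivial. Put

$$Y_j=\psi_j\sigma(g_j\xi_j)^2,\qquad Y=\sum_jY_j,\qquad\mu_j=\mathbb EY_j>0,\qquad m_j(v)=\min(1,\mu_j/v),$$

with $m_j(0)=1$. The constants $c_1,c_2,c_3>0$ below depend only on $\kappa$.

*Step 1: a lower bound on the linear weights.* We claim that for all $v\ge0$,

$$p_j\ge c_1\,\mathbb P(Y\le v)^2\,m_j(v). \tag{9}$$

By the Paley–Zygmund inequality, the event $E_j=\{Y_j\ge\mu_j/2\}$ has probability at least $1/(4\kappa)$. Since $\mathbb P(|\xi_j|\le t)\le t$,

$$\mathbb E\big[|\xi_j|\mathbf 1_{E_j}\big]\ge\tfrac12\mathbb P(E_j)^2\ge\frac1{32\kappa^2}.$$

The event $\{Y-Y_j\le v\}$ is independent of $\xi_j$ and has probability at least $\mathbb P(Y\le v)$. On its intersection with $E_j$, we have $U_j^2\ge\mu_j/(\mu_j+2v)\ge m_j(v)/3$. Admissibility gives $\xi_jU_j\ge0$ everywhere, and $\sqrt{p_j}\ge\mathbb E[\xi_jU_j]$. This proves Eqn (9).

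*Step 2: a nearly affine map has small linear weights.* Let $V=\hat U(0)+\sum_j\xi_j\hat U(e_j)$ and $P=\|V\|^2-1$. Since $\|U\|=1$, we have $|P|\le\|U-V\|(\|V\|+1)$, so $\|P\|_1\le2\sqrt\chi$. The coefficient of $H_{2e_j}$ in $P$ is $\sqrt2\,p_j$. By (F2),

$$\sum_jp_j^2\le\tfrac12\|P\|_2^2\le162\,\chi. \tag{10}$$

Together with Eqn (9), this also shows that $\chi>0$.

*Step 3: the lower tail of $Y$.* Let $v_1$ be a median of $Y$. We claim that

$$\mathbb P(Y<v_1/4)\le e^{-c_2/\chi}. \tag{11}$$

This is trivial if $v_1=0$. Otherwise, put $Z_j=\min(Y_j,v_1)$ and $Z=\sum_jZ_j$. Then $\min(Y,v_1)\le Z\le Y$, so $\mathbb EZ\ge v_1/2$. Moreover,

$$\mathbb EZ_j^2\le\min(v_1^2,\kappa\mu_j^2)\le\kappa v_1^2\,m_j(v_1)^2 .$$

Eqns (9) and (10) give $\sum_j\mathbb EZ_j^2\le c_3v_1^2\chi$, and (F3) with $t=v_1/4$ yields Eqn (11).

Choose $\chi_0\in(0,1)$, depending only on $\kappa$, such that $e^{-c_2/s}\le s/8$ for $0<s\le\chi_0$. Choose $v_0\ge0$ with $\mathbb P(Y<v_0)\le\chi_0/8\le\mathbb P(Y\le v_0)$, and set $v_*=\min(v_0,v_1/4)$. Then

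$$\mathbb P(Y<v_*)\le\chi/8,\qquad\mathbb P(Y\le4v_*)\ge\chi_0/8. \tag{12}$$

The first bound follows from Eqn (11) if $\chi\le\chi_0$, and from the choice of $v_0$ otherwise. The second holds because $4v_*\ge\min(v_0,v_1)$.

*Step 4: the influence of one coordinate.* Put $\varepsilon_j=\mathbb E[U_j^2\mathbf 1_{Y<v_*}]$, so that $\sum_j\varepsilon_j\le\chi/8$. Since $U_j^2\le\min(1,Y_j/v_*)$ on $\{Y\ge v_*\}$ when $v_*>0$,

$$\mathbb EU_j^2\le m_j(v_*)+\varepsilon_j\le4m_j(4v_*)+\varepsilon_j\le\tfrac A4p_j+\varepsilon_j .$$

The last step uses Eqns (9) and (12), with $A=1024/(c_1\chi_0^2)$.

Let $U^{(j)}$ be the map (4) with $\psi_j$ replaced by zero. Then $\|U-U^{(j)}\|^2=2-2(1-U_j^2)^{1/2}\le2U_j^2$, including when a denominator vanishes. By (F1),

$$\sum_{\alpha:\alpha_j\ge1}p_\alpha\le\tfrac A2p_j+2\varepsilon_j. \tag{13}$$

*Step 5: conclusion.* For each $\alpha$ with $|\alpha|\ge2$, choose a multi-index $\alpha'\le\alpha$ with $|\alpha'|=2$. Put $n_j=\sum_{|\alpha|\ge2}p_\alpha\alpha_j'$. Then $\sum_jn_j=2\chi$, and Eqn (13) gives $n_j\le Ap_j+4\varepsilon_j$. Hence $t_j=\min(n_j,Ap_j)$ satisfies $\sum_jt_j\ge2\chi-\chi/2$.

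Let $\phi_j=\max(0,\delta_j-\delta_j^2)$, which vanishes when $\rho_j<0$. If $\alpha'=e_i+e_j$, possibly with $i=j$, then

$$1-\rho^\alpha\ge\phi_i+\phi_j .$$

Indeed, if $\rho_i,\rho_j\ge0$, the left side is at least $1-\rho_i\rho_j=\delta_i+\delta_j-\delta_i\delta_j$. If $\rho_i<0\le\rho_j$, it is at least $\delta_j$. If both are negative, the right side is zero. Summing over $\alpha$ gives

$$1-\sum_\alpha p_\alpha\rho^\alpha\ge\sum_jp_j\delta_j+\sum_jn_j\phi_j,$$

and $n_j\phi_j\ge t_j\phi_j\ge t_j(\delta_j-\delta_j^2)$. ∎

#### Proof of Lemma 2

By Eqn (3), it suffices to consider products of the kernels $\langle u_{k,i}(x),u_{k,i}(y)\rangle$. For $k=0$ these are products of input kernels.

For $k\ge1$, such a product equals $\langle V(\xi_k(x)),V(\xi_k(y))\rangle$, where $V$ is a tensor product of maps (4) and so has unit norm. Condition on the layers before $z_k$ and apply Eqn (1). The result is a convex combination of products of the $\rho_{k-1,j}(x,y)$, with deterministic weights that do not depend on $x$ or $y$. Induction on $k$ completes the proof. ∎

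#### Proof of Lemma 3

For $s,r>0$, an input kernel evaluated at $(se,(s+r)e)$ has the form

$$\frac{1+\lambda s(s+r)}{\sqrt{(1+\lambda s^2)(1+\lambda(s+r)^2)}}=(1+w^2)^{-1/2},\qquad w=\frac{\sqrt\lambda\,r}{1+\lambda s(s+r)}, \tag{14}$$

for some $\lambda\ge0$. If the constant input has zero variance, the kernel equals one on the ray, which is the case $\lambda=0$.

Let $\Omega=\{\zeta\ne0:|\arg\zeta|<\pi/12\}$. For $(s,r)\in\Omega^2$, the denominator of $w$ has argument of modulus less than $\pi/6$, so $\operatorname{Re}w^2\ge0$. Thus Eqn (14) extends holomorphically to $\Omega^2$ with modulus at most one. The same then holds for $(s,r)\mapsto c_m(se,(s+r)e)$.

By Montel's theorem, every subsequence has a further subsequence with a holomorphic limit. By continuity, this limit equals $\varphi(r)$ on an open subset of $(0,\infty)^2$. Both functions are real-analytic, so they agree on all of $(0,\infty)^2$. ∎

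### A.2 Proofs of the Results in Section 6

#### Proof of Theorem 1

For a random correlation kernel, let $L$, $D$ and $S$ denote the values of these affine functionals at its expectation.

*Step 1: elementary inequalities.* Realize a correlation kernel on the grid by unit vectors $v_t$, and let $\delta_t=1-\langle v_t,v_{t+1}\rangle$. The summands of $S$ are $\|v_{t+1}-2v_t+v_{t-1}\|^2$, and

$$\langle v_t,\,v_{t+1}-2v_t+v_{t-1}\rangle=-\delta_{t-1}-\delta_t .$$

Also, $\|v_N-v_0\|^2\le N\sum_t\|v_{t+1}-v_t\|^2$. Hence every random correlation kernel satisfies

$$S\ge N\sum_t\mathbb E\delta_t^2\ge0,\qquad L\ge1-D. \tag{15}$$

An input kernel has $L\ge1/2$. Indeed, unless it equals one along the segment, its value at $(x,y)$ is $\mathbb Es/(\mathbb Es^2)^{1/2}$ for some distribution of $s$ on $[1,2]$. By Lemma 2, every product of kernels from one layer therefore has $L\ge0$.

*Step 2: one layer.* Consider the kernel $\langle u_{k,i},u_{k,i}\rangle$ with $k\ge1$, and let $L_j,D_j,S_j$ refer to $\rho_{k-1,j}$. Expand it by Eqn (1). Each term of the expansion has $L\ge0$ and $S\ge0$. Dropping the nonlinear terms gives the first two inequalities below. Eqns (5) and (15) give the third:

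$$L\ge p_0+\sum_jp_jL_j,\qquad S\ge\sum_jp_jS_j,\qquad D\ge\sum_j(p_j+t_j)D_j-\sum_jt_jS_j. \tag{16}$$

*Step 3: induction over the layers.* Put $B=1+A$ and $a=(3+2A)(2+A)$. We claim that every kernel $\rho_{k,i}$ satisfies

$$T^a(2L+BS)+\frac{3D}{2T}\ge1\qquad\text{for all }T\ge1. \tag{17}$$

This holds for input kernels and for the constant kernel, because they have $L\ge1/2$. It is preserved by convex combinations. By Eqn (3), it remains to prove it for the kernel of Step 2, assuming it for each $\rho_{k-1,j}$.

If $T\le3/2$, then Eqn (17) follows from $L\ge0$ and $L+D\ge1$. Let $T>3/2$. Indices with $p_j=0$ have $t_j=0$ and can be ignored. For the others, define

$$r_j=\frac{t_j}{p_j}\in[0,A],\qquad\pi_j=p_j+\tfrac23t_j,\qquad T_j=\frac{T\pi_j}{p_j+t_j}\ge\tfrac23T>1 .$$

By Bernoulli's inequality,

$$\Big(\frac T{T_j}\Big)^a=\Big(1+\frac{r_j}{3+2r_j}\Big)^a\ge1+(2+A)r_j\ge(1+r_j)^2\ge(1+r_j)\frac{\pi_j}{p_j}.$$

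Thus $\pi_jT_j^a\le T^ap_j/(1+r_j)$, and consequently

$$B\big(T^ap_j-\pi_jT_j^a\big)\ge\frac{BT^at_j}{1+r_j}\ge t_j .$$

Since $3/(2T)<1$, this surplus absorbs the term $-t_jS_j$ in Eqn (16). We obtain

$$T^a(2L+BS)+\frac{3D}{2T}\ \ge\ p_0+\sum_j\pi_j\Big[T_j^a(2L_j+BS_j)+\frac{3D_j}{2T_j}\Big]\ \ge\ p_0+\sum_j\pi_j .$$

By Lemma 1, the right side is at least $p_0+\sum_jp_j+\chi=1$. This proves Eqn (17).

Applying Eqn (17) to the output with $T=1+3D$ gives $2L+BS\ge\frac12(1+3D)^{-a}$. This is Eqn (6) with $b=B/2$. ∎

#### Proof of Corollary 1

Suppose that the GP is encodable on $\mathcal O$. The set $\mathcal O$ contains a segment $\{se:s\in I\}$, with $e$ a unit vector and $I\subset(0,\infty)$ an open interval. Exhaust the rational $s\in I$ by increasing finite sets, and choose networks whose errors on these sets tend to zero.

Second moments converge, so the correlation kernels satisfy $c_m(se,te)\to\varphi_e(t-s)$ for rational $s<t$ in $I$. By Lemmas 2 and 3, this holds for all $0<s<t$. Hence the correlation kernel of the target satisfies Eqn (6) with $x=Re$ and $y=2Re$, for all $R>0$ and $N\ge2$.

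By Bochner's theorem and smoothness, $\varphi_e(r)=\mathbb E\cos(\omega r)$ for a random variable $\omega$ with $\mathbb E\omega^2<\infty$. Therefore

$$D\le\tfrac12R^2\,\mathbb E\omega^2,\qquad S\le16N^2\,\mathbb E\sin^4\frac{\omega R}{2N}\le4R^2\,\mathbb E\Big[\omega^2\sin^2\frac{\omega R}{2N}\Big].$$

The last expression tends to zero as $N\to\infty$, by dominated convergence. So

$$\varphi_e(R)\ge\tfrac14\big(1+\tfrac32R^2\,\mathbb E\omega^2\big)^{-a}\qquad\text{for all }R>0,$$

which contradicts the short-range assumption. ∎

### A.3 Proofs of the Results in Section 7

#### Proof of Theorem 2

Fix a finite set $\mathcal X$. By scaling the output, we may assume that $\mu$ is a probability measure.

*Step 1: one subnetwork.* Fix $s\ge0$ and a width $n$. All weights in this step are independent standard Gaussians. The first layer consists of $n$ neurons

$$\operatorname{sign}\big(w_0+\tfrac{\pi s}{n}\langle w,x\rangle\big).$$

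It is followed by $J=\lceil\log n\rceil$ fully connected sign layers of width $n$ without biases. Let $h(x)\in\{\pm1\}^n$ be the last layer. We claim that

$$\tfrac1n\mathbb E\langle h(x),h(y)\rangle\to e^{-s\|x-y\|}\qquad(n\to\infty). \tag{18}$$

A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $\pi$. For a first-layer neuron, this probability is $s\|x-y\|/n+O(n^{-3})$. So the first layers at $x$ and $y$ are equal with probability tending to $e^{-s\|x-y\|}$, and in that case all later layers are equal. They are opposite with probability tending to zero. It remains to show that, in every other case, the final normalized inner product tends to zero in probability.

Let $\theta_l\in[0,1/2]$ be the smaller of the fractions of agreeing and disagreeing neurons after $l$ further layers. Then $\theta_0\ge1/n$, and the normalized inner product has modulus $1-2\theta_l$. Given $\theta_l$, the variable $\theta_{l+1}$ is distributed as $\min(Z,1-Z)$, where

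$$nZ\sim\mathrm{Bin}\big(n,F(\theta_l)\big),\qquad F(\theta)=\tfrac2\pi\arcsin\sqrt\theta\in\big[\tfrac2\pi\sqrt\theta,\tfrac12\big].$$

Fix $0<\varepsilon\le1/5$ and put $G=(1-\varepsilon)F$, so that $G(\theta)\ge\sqrt\theta/2$. If $\theta_l\ge1/n$, Chebyshev's inequality gives $|Z-F(\theta_l)|\le\varepsilon F(\theta_l)$ with probability at least $1-\pi/(2\varepsilon^2\sqrt n)$. On that event, $\theta_{l+1}\ge G(\theta_l)\ge1/n$ for $n\ge4$. A union bound and the monotonicity of $G$ give

$$\theta_J\ge G^{\circ J}(1/n)$$

with probability tending to one, uniformly in $\theta_0\ge1/n$.

Since $G(\theta)\ge\sqrt\theta/2$, the iterates exceed $1/8$ after $O(\log\log n)$ steps. The map $G$ is increasing and strictly concave on $[0,1/2]$, and has a unique positive fixed point $\theta_\varepsilon$, which attracts all of $(0,1/2]$. Thus $G^{\circ J}(1/n)\to\theta_\varepsilon$. Because $F(\theta)>\theta$ on $(0,1/2)$, we have $\theta_\varepsilon\to1/2$ as $\varepsilon\to0$. This proves Eqn (18).

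*Step 2: averaging.* Choose $s_1,\dots,s_m$ such that $\frac1m\sum_ie^{-s_i\|x-y\|}$ is close to the target covariance on $\mathcal X$, and then take $n$ large. Place $M$ independent subnetworks for each $s_i$ side by side, with zero variances between them. Sum their last layers with independent weights of variance $1/(Mmn)$.

Conditionally on the hidden layers, the output is a centered Gaussian vector. As $M\to\infty$, its covariance converges to the average of the expectations in Eqn (18), by the law of large numbers. This covariance is bounded. The output therefore converges in $\mathbb W_2$ to a Gaussian vector that is as close to the target as we wish.

*Step 3: from sign to tanh.* In the plain model, multiply all hidden-layer variances by $\gamma^2$. In the normalized model, use hidden gains $\gamma$, output gain one, no biases, and first-layer variances $(1,(\pi s/n)^2,\dots,(\pi s/n)^2)$ on $(1,x)$.

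The pre-activations of the sign network are almost surely nonzero on $\mathcal X$. By induction over the layers, the tanh activations converge to the signs as $\gamma\to\infty$. The conditional output covariances are bounded and converge almost surely, so the output laws converge in $\mathbb W_2$.

Finally, the Matérn kernel with $\nu=1/2$ is exponential. For $0<\nu<1/2$ and up to scaling, it is proportional to

$$r^\nu K_\nu(r)\ \propto\ \int_1^\infty e^{-sr}(s^2-1)^{-\nu-1/2}\,ds,$$

by Olver et al. (2010, Eqn 10.32.8) and $K_\nu=K_{-\nu}$. The mixing measure here is finite. ∎

#### Proof of Proposition 1

*Step 1: the linear weight of tanh.* By Eqn (1), $T_g(\rho)=\sum_{l\text{ odd}}p_l\rho^l$ with $p_l\ge0$ and $\sum_lp_l=1$. We claim that $p:=p_1\ge2/\pi$.

Put $Z=|\xi|$ and $H=\tanh(gZ)$. Then $H$ is increasing in $Z$, while $H/Z$ is decreasing. Apply Chebyshev's association inequality, first under the law weighted by $Z$ and then under the original law:

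$$\mathbb EH^2\le\frac{\mathbb E[ZH]\,\mathbb EH}{\mathbb EZ}\le\frac{(\mathbb E[ZH])^2}{(\mathbb EZ)^2}=\frac\pi2(\mathbb E[ZH])^2 .$$

*Step 2: invariant inequalities.* Fix a unit vector $e$ and $R\ge2r>0$, and let $M=(R/r)^2$. For $c\in\mathcal W$, put $L=c(Re,2Re)$ and $\delta=1-c(Re,(R+r)e)$. We claim that $L,\delta\in[0,1]$ and

$$1-L\le M\delta,\qquad2T^2L+\frac{3M\delta}{2T}\ge1\quad\text{for }1\le T\le\frac{3M}8. \tag{19}$$

On the ray, an input kernel is the cosine of the increment of the concave increasing function $t\mapsto\arctan(\sqrt\lambda\,t)$. The increment over $[R,2R]$ is therefore at most $R/r$ times the increment over $[R,R+r]$. Since $(1-\cos t)/t^2$ decreases on $(0,\pi]$, the first inequality follows. The second follows from $L\ge1/2$. Both hold for the constant kernel and are preserved by convex combinations.

Now apply $T_g$, and denote the new values by $L'$ and $\delta'$. The map $t\mapsto1-T_g(1-t)$ is increasing and concave on $[0,1]$ and vanishes at zero, so $1-L'\le M\delta'$. This implies the second inequality for $T\le3/2$. If $\delta\ge1/4$, then $\delta'\ge\delta\ge1/4$, and the second inequality holds because $T\le3M/8$.

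In the remaining case, $\delta<1/4$ and $T>3/2$. Then $1-(1-\delta)^3\ge2\delta$, so

$$\delta'\ge(2-p)\delta,\qquad L'\ge pL .$$

Since $p(2-p)^2\ge1$ on $[1/2,1]$, the inequality for $(L',\delta')$ at $T$ follows from the one for $(L,\delta)$ at $T/(2-p)\ge1$. This proves Eqn (19).

*Step 3: conclusion.* If $\delta\le1/8$, Eqn (19) at $T=3M/8$ gives $L\ge(r/R)^4$.

Kernels in $\mathcal W$ are convex combinations of products of input kernels. If a short-range GP were encodable, then, as in the proof of Corollary 1, Lemma 3 would give convergence along a whole ray with some direction $e$. Choose $r>0$ with $1-\varphi_e(r)<1/8$. Then $\varphi_e(R)\ge(r/R)^4$ for all $R\ge2r$, a contradiction. ∎

### A.4 Proofs of the Results in Section 8

#### Proof of Theorem 3

We index neurons by a single letter and treat each bias as a weight from a constant input. Fix $x\in\mathcal X$. Write $z_i=\sqrt{q_i}\,\xi_i$, where $q_i$ is the conditional variance of $z_i(x)$ given the earlier layers. The $\xi_i$ are independent standard Gaussians, with auxiliary Gaussians used where $q_i=0$. Each $q_i$ is a function of the $\xi_j$ in earlier layers.

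*Step 1: coefficients of paths.* A path $P$ starts at a source with value $s_P(x)$, which is either one or a coordinate of $x$. It then passes through hidden neurons $i_1,\dots,i_m$ of consecutive layers and ends at the output. We consider only paths whose weights have positive variances and whose source is nonzero.

Let $w_P$ and $\psi_P$ be the products of the weights and of their variances along $P$. The variables $w_P/\sqrt{\psi_P}$ are orthonormal.

Given all pre-activations at $x$, the rows of weights are independent. The weight $w_{ij}$ has conditional mean $\psi_{ij}h_jz_i/q_i$, where $h_j$ is the value it multiplies. Therefore

$$\mathbb E[f(x)w_P]=\psi_P\,s_P(x)\,\mathbb E\Big[\xi_{\rm out}^2\prod_{l=1}^m\xi_{i_l}^2\frac{\tanh z_{i_l}}{z_{i_l}}\Big]=\psi_P\,s_P(x)\,\mathbb E_P\prod_{l=1}^m\frac{\tanh z_{i_l}}{z_{i_l}}. \tag{20}$$

Here $\mathbb E_P$ is the expectation under the law with density $\xi_{\rm out}^2\prod_l\xi_{i_l}^2$. Under this law, the $\xi_i$ remain independent and have second moments at most three.

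*Step 2: deterministic bounds.* In the first layer, put $Q_i=\beta_i+\sum_j\psi_{ij}(y^{(j)})^2$. In later layers, put $Q_i=\beta_i+\sum_j\psi_{ij}\min(1,3Q_j)$. Since $\tanh^2z\le\min(1,z^2)$, induction gives $\mathbb E_Pq_i\le Q_i$ and $\mathbb Eq_i\le Q_i$.

The inequality $\tanh(z)/z\ge(1+z^2)^{-1/2}$ and two applications of Jensen's inequality now give

$$\mathbb E_P\prod_l\frac{\tanh z_{i_l}}{z_{i_l}}\ge\exp\Big(-\frac12\sum_l\mathbb E_P\log(1+z_{i_l}^2)\Big)\ge\prod_l(1+3Q_{i_l})^{-1/2}.$$

On $\mathcal X$, the source $s_P(x)$ has constant sign and modulus at least $\theta|s_P(y)|$. Average Eqn (20) over $\mathcal X$ and apply Bessel's inequality:

$$\mathbb E\bar f^{\,2}\ge\theta^2\sum_P\psi_P\,s_P(y)^2\prod_l(1+3Q_{i_l})^{-1}=\theta^2R_{\rm out}.$$

Here $R_i=Q_i$ in the first layer, and $R_i=\beta_i+\sum_j\psi_{ij}R_j/(1+3Q_j)$ in later layers. Since $\min(1,3Q)\le6Q/(1+3Q)$, induction gives $R_{\rm out}\ge6^{-K}Q_{\rm out}$. As $\mathbb Ef(x)^2\le Q_{\rm out}$ on $\mathcal X$, Eqn (7) follows.

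*Step 3: the Wasserstein bound.* Let $\epsilon$ be the left side of Eqn (8). Under an optimal coupling, the triangle inequality gives

$$\|\bar f\|_2\le\sqrt\tau+\epsilon,\qquad\Big(\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\mathbb Ef(x)^2\Big)^{1/2}\ge1-\epsilon .$$

By Eqn (7), $\sqrt\tau+\epsilon\ge\eta(1-\epsilon)$, which is Eqn (8). ∎

#### Proof of Proposition 2

The inequality holds for first-layer pre-activations, because $(t-s)^2\le t^2-s^2$.

For any neuron, the pair $(z,z')$ of pre-activations at the two inputs has the same law as $(-z,-z')$. So ReLU halves both second moments. It also at least halves the mean squared difference, because

$$(z_+-z'_+)^2+(z_--z'_-)^2\le(z-z')^2 .$$

Thus ReLU preserves the inequality. Independent centered weights take nonnegative combinations of such inequalities, and a bias changes neither side. This proves the inequality for $f$.

An encodable GP inherits the inequality on any segment of a ray in $\mathcal O$. If the GP is stationary, the right side vanishes, so $\varphi_e=1$ near zero. By stationarity and the triangle inequality in $L^2$, we get $\varphi_e\equiv1$, so its correlations do not vanish at infinity. ∎
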